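# Counterfactual Scenarios for Planning with Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal counterfactual scenario (Gigante, Leofante and Micheli 2025) is a cheapest way of editing a planning problem so that it is solvable and all its plans satisfy an LTL$_f$ formula. The notion has been studied for finite state spaces. We ask whether such scenarios can be computed whenever planning is decidable, and show that they cannot.

We add integer counters with constant increments, keep specifications over the Boolean fluents, and count all plans, including those that revisit a state. Two counters that occur in no precondition and no goal have no influence on the plans. Yet they make it undecidable whether a scenario based on precondition edits exists, even for a fixed formula. For counters of this kind we classify every fixed finite set of increments containing zero. Existence is NEXP-complete, EXPSPACE-complete or undecidable, according to whether the increments that can be undone span dimension 0, 1 or at least 2.

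In contrast, if no precondition tests a counter, deciding whether $K$ precondition edits, or $K$ goal edits, suffice is NEXP-complete, with $K$ in binary and arbitrarily many counters. If the counters are consumable resources, planning is still decidable, but this question is undecidable already for $K=1$.

## 1 Introduction

A user who dislikes the plans of a model may want to know how the model would have to change. Gigante, Leofante and Micheli (2025) formalise this request through *counterfactual scenarios*. Given a problem $P$ and an LTL$_f$ formula $\psi$, a universal scenario is a nearest problem that has a plan and has only plans satisfying $\psi$. For preconditions and goals, each unit of distance changes the truth value of one condition at one state.

Their analysis concerns classical planning, and finds that scenarios are in most cases no harder to obtain than plans. They set numeric planning aside, because its undecidability carries over to scenarios, and list it as future work.

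Many numeric models, however, have a decidable planning problem. The simplest ones merely record quantities, such as distance travelled or an account balance, without ever testing them. This suggests the converse question: *if we can plan in a numeric model, can we also compute its counterfactual scenarios?*

**Contributions.** We answer the question for integer counters with constant increments and specifications over the Boolean fluents. A counter is *write-only* if no condition mentions it.

1. With two write-only counters, the existence of a universal scenario under precondition edits is undecidable for a fixed formula. The cost of the scenario, when there is one, has no computable bound (Corollary 1).
2. For write-only counters, the difficulty of this problem is determined by the dimension spanned by the reversible increments. Dimensions 0, 1 and at least 2 give NEXP-completeness, EXPSPACE-completeness and undecidability (Theorem 4).
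3. If only the goal tests counters, the problem with a given budget of precondition or goal edits is NEXP-complete, although every edit can be placed at infinitely many states (Theorem 3). One edit and one increasing counter suffice for hardness (Theorem 1).
4. For consumable resources, the budgeted problem is undecidable with a single edit (Theorem 2).

The main technical tool is a normal form for runs of integer counter systems that avoid a finite set of configurations. Its bounds do not depend on where these configurations lie.

**Related work.** Syntactic repair of classical models was studied by Lin and Bercher (2021) and, with temporal constraints, by Sheng and Bercher (2026), whose problems range from NP to PSPACE. Pozanco, Borrajo and Veloso (2026) survey counterfactual reasoning in planning. Decidable fragments of numeric planning were identified by Helmert (2002), Shleyfman, Gnad and Jonsson (2023), and Dekker and Behnke (2024). We know of no earlier results on counterfactual scenarios in such fragments.

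Our normal form uses linear path schemes (Leroux and Sutre 2004) for integer vector addition systems with states (Haase and Halfon 2014). Without forbidden configurations, a normal form with few linearly independent periods is due to Kopczyński and To (2010). The avoidance constraint is what we add. Our hardness results for one edit compare two reachability sets. Such comparisons are undecidable for Petri nets (Hack 1976) and coNEXP-complete for Parikh images of automata (Haase and Hofman 2016). To get down to one counter we use the prime encoding of Stockmeyer and Meyer (1973).

Existence without a budget turns out to be a question about self-avoiding paths, akin to domino snake problems (Ebbinghaus 1982; Etzion-Petruschka, Harel and Myers 1994). The contrast between one and two dimensions is familiar there (Aubrun and Bitar 2023). We borrow from tile self-assembly (Cook, Fu and Schweller 2011) the idea of simulating a Turing machine by a zig-zag path that reads by being blocked.

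**Structure of the paper.** Section 2 shows why a counter that nothing reads can matter. Sections 3 and 4 give the definitions. Section 5 treats the problem with a budget and Section 6 the problem without one. Sections 7 and 8 discuss the results and what remains open.

## 2 A motivating example

**Example 1.** A truck starts at a depot and must reach a shop. It can drive from the depot to a store, from the store to the depot, and from the depot to the shop. Each drive makes its destination true and the other two locations false. The user wants every plan to visit the store and then return to the depot:
$$\psi=\Diamond(\mathtt{store}\land\Diamond\,\mathtt{depot}).$$
No change of preconditions achieves this. In any edited problem a shortest plan repeats no state, so it never returns to the depot.

**Example 2.** Add an odometer, initially 0, that every drive increases by 1. No condition mentions it, so the plans are the same as before. Now a single edit is enough: forbid the drive to the shop in the state where the truck is at the depot and the odometer shows 0.

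An edit refers to a complete state, so it can use information that the original problem ignores.

## 3 Preliminaries

**Definition 1 (Counter problem).** A *counter problem* is a tuple $P=\langle F,d,A,I,G\rangle$, with Boolean fluents $F$ and $d\ge1$ counters $x_1,\dots,x_d$.

1. A *state* is a pair $(b,z)\in2^F\times\mathbb Z^d$, and $I$ is the initial state.
2. A *condition* is a Boolean combination of fluents and *tests* $x_i\ge c$ with $c\in\mathbb Z$. The goal $G$ is a condition.
3. Each action $a\in A$ has a condition $\mathrm{pre}_a$, a set of assignments of truth values to fluents, and an *increment* $\delta_a\in\mathbb Z^d$.

We write $a(b)$ for the result of the assignments and put $a(b,z)=(a(b),z+\delta_a)$, whether or not $\mathrm{pre}_a$ holds. Numbers are written in binary, norms are maximum norms, and *exponential* means $2^{\mathrm{poly}}$ in the input size.

**Definition 2 (Plan).** A sequence of actions $a_0,\dots,a_{m-1}$ induces states $s_0=I$ and $s_{i+1}=a_i(s_i)$. It is a *plan* if $s_i\models\mathrm{pre}_{a_i}$ for all $i<m$ and $s_m\models G$. It *satisfies* an LTL$_f$ formula $\psi$ over $F$ if the sequence of Boolean parts of $s_0,\dots,s_m$ does.

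Plans may revisit states. Gigante et al. assume that they do not, and Section 7 examines that convention. We write $\bigcirc$ for the strong next operator.

**Proposition 1 (De Giacomo and Vardi 2013).** An NFA over $2^F$ accepting the models of $\psi$ can be built in exponential time.

Given such an NFA, with one initial state, a *node* is a pair $(b,q)$ of an assignment and an NFA state. An action $a$ *leads* from $(b,q)$ to $(a(b),q')$ if the NFA has a $b$-transition from $q$ to $q'$. A node $(b,q)$ is *accepting* if $q$ has a $b$-transition to a final state. The *initial node* pairs the initial assignment with the initial NFA state. An action sequence satisfies $\psi$ exactly when it can lead from the initial node to an accepting one.

**Proposition 2 (Rabin; see Hack 1976).** Given two vector addition systems of the same dimension, it is undecidable whether the reachability set of the first is contained in that of the second.

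Here a vector addition system consists of an initial vector in $\mathbb N^d$ and finitely many increments, which may be applied as long as the vector stays in $\mathbb N^d$.

**Proposition 3 (see Schrijver 1986, Section 17.1).** A system of rational linear inequalities that has an integer solution has one of bit size polynomial in the bit size of the system.

## 4 Counterfactual Scenarios with Counters

We carry over the change relations $C_{act}$ and $C_{goal}$ of Gigante et al.

**Definition 3 (Edits and scenarios).** A *$C_{act}$-edit* sets the truth value of one precondition at one state. A *$C_{goal}$-edit* sets the truth value of the goal at one state. Applying a finite set $E$ of non-conflicting edits to $P$ gives a problem $P_E$.

The set $E$ is a *repair* for $\psi$ if $P_E$ has a plan and all its plans satisfy $\psi$. A *universal counterfactual scenario* under $C$ is a problem $P_E$ where $E$ is a smallest repair made of $C$-edits. Its *cost* is $|E|$.

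**Definition 4 (Decision problems).** $\mathrm{CSEP}_\forall(C)$ asks, given $P$, $\psi$ and $K$, whether some repair consists of at most $K$ $C$-edits. $\mathrm{EXIST}$ asks, given $P$ and $\psi$, whether there is any repair made of $C_{act}$-edits.

We consider three classes of inputs. The edited problem need not belong to the same class.

- In a **write-only** problem, no condition contains a test. Plan existence is that of classical planning, hence PSPACE-complete (Bylander 1994).
- In a **goal-tested** problem, tests occur only in $G$. Plan existence reduces to reachability in an integer vector addition system with states, which is decidable (Haase and Halfon 2014).
- In a **resource** problem, the initial vector is nonnegative and $G$ has no tests. Each $\mathrm{pre}_a$ is a test-free formula conjoined with the tests $x_i\ge-\delta_{a,i}$ for the negative entries $\delta_{a,i}$. Plan existence is a coverability question, hence decidable (Karp and Miller 1969).

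**Definition 5 (Reversible rank).** Let $V\subseteq\mathbb Z^d$ be finite with $0\in V$. A vector $v\in V$ is *reversible* if $-v$ is a sum of elements of $V$, with repetitions allowed. The *rank* of $V$ is the dimension of the span of its reversible vectors. A problem is *over $V$* if all its increments lie in $V$.

Any number of odometers gives rank 0. Adding an independent account balance gives rank 1. A position that moves freely in the plane gives rank 2.

| Class | Plan existence | $\mathrm{CSEP}_\forall(C_{act})$, $\mathrm{CSEP}_\forall(C_{goal})$ | $\mathrm{EXIST}$ |
|---|---|---|---|
| write-only, rank 0 | PSPACE-c. | NEXP-c. | NEXP-c. |
| write-only, rank 1 | PSPACE-c. | NEXP-c. | EXPSPACE-c. |
| write-only, rank ≥ 2 | PSPACE-c. | NEXP-c. | undecidable |
| goal-tested | decidable | NEXP-c. | undecidable |
| resource | decidable | undecidable | undecidable |

*Table 1: Summary of results. The first three rows hold for every fixed $V\ne\{0\}$ of the stated rank.*

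## 5 The Hardness of Finding Counterfactuals within a Budget

Throughout this section, $C$ is either $C_{act}$ or $C_{goal}$.

We begin with lower bounds, which rest on the fact that one edit can compare two reachability sets. Let $\mathrm{Out}(P)$ be the set of counter vectors with which plans of $P$ end.

**Lemma 1.** There is a fixed formula $\psi_1$ with the following property. From problems $P_1,P_2$ with the same counters and test-free goals, one can build in polynomial time a problem $P$ that has a repair for $\psi_1$ with at most one $C$-edit if and only if $\mathrm{Out}(P_1)\not\subseteq\mathrm{Out}(P_2)$. If $P_1$ and $P_2$ are both write-only, or both resource problems, then so is $P$.

*Proof.* Take disjoint copies of the fluents of $P_1$ and $P_2$, and add fluents $m_0,m_1,m_2,j,g$. Initially only $m_0$ holds and the counters are 0. For $i=1,2$, include the following actions, each with the additional precondition $\neg g$:

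- $\mathit{start}_i$ requires $m_0$, replaces it by $m_i$, and installs the initial state of $P_i$;
- the actions of $P_i$, which now also require $m_i$;
- $\mathit{stop}_i$ requires $m_i$ and the goal of $P_i$, makes $j$ true, and makes every other fluent false.

A last action, $\mathit{finish}$, has precondition $\bot$ and makes $g$ true. The goal is $j\land g$, and $\psi_1=\Diamond(m_1\land\bigcirc j)$. Let $s_z$ be the state with vector $z$ in which only $j$ holds.

Unedited, $P$ has no plan. A single $C_{act}$-edit that creates a plan must enable $\mathit{finish}$ at a reachable state. Nothing is applicable afterwards, so this state satisfies $j$ and is some $s_z$. A single $C_{goal}$-edit that creates a plan satisfying $\psi_1$ must add some $s_z$ to the goal, because these are the only reachable states satisfying $j$ and they are dead ends.

In both cases, the resulting plans correspond to the plans of $P_1$ and $P_2$ that end with $z$. Exactly those of $P_1$ satisfy $\psi_1$. So the edit is a repair if and only if $z\in\mathrm{Out}(P_1)\setminus\mathrm{Out}(P_2)$. ∎

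**Theorem 1.** $\mathrm{CSEP}_\forall(C)$ is **NEXP-hard** for write-only problems with one counter, increments in $\{0,1\}$, a fixed formula and $K=1$.

*Proof.* We reduce from succinct 3SAT, which is NEXP-complete (Papadimitriou and Yannakakis 1986). The input is a circuit that maps a $k$-bit clause index to three literals over the variables $1,\dots,2^k$.

Let $p_i$ be the $i$-th prime. For $i\le 2^k$ it has $O(k)$ bits and is computable in polynomial space. A number $z\in\mathbb N$ encodes the assignment in which variable $i$ is true if and only if $p_i$ divides $z$. Every assignment has such a code.

Let $P_1$ have goal $\top$ and one action that increments the counter from 0, so that $\mathrm{Out}(P_1)=\mathbb N$.

Let $P_2$ encode, as in Bylander (1994), the following nondeterministic polynomial-space machine. It guesses a clause and computes the primes of its variables. It then performs any number of *ticks*, maintaining their number modulo these primes. It may accept whenever the residues show that the clause is false. The counter starts at 0, ticks have increment 1, and all other steps have increment 0.

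Then $\mathrm{Out}(P_2)$ is the set of codes of falsifying assignments, and Lemma 1 completes the reduction. ∎

The increment 1 can be replaced by any nonzero vector, so hardness holds over every $V\ne\{0\}$. Without counters, the case $K=1$ is in PSPACE, since one can try all edits.

**Theorem 2.** $\mathrm{CSEP}_\forall(C)$ is **undecidable** for resource problems, even with a fixed formula and $K=1$.

*Proof.* A vector addition system is a resource problem with goal $\top$, and $\mathrm{Out}$ is its reachability set. Apply Lemma 1 and Proposition 2. ∎

For the upper bound we must show that edits can be moved reasonably close to the origin. To do so, we need to understand runs that steer around the edited states.

**Runs among obstacles.** A *$\mathbb Z$-VASS* has a set $Q$ of $n$ control states and a set of transitions $T\subseteq Q\times\{-M,\dots,M\}^d\times Q$, where $M\ge1$. A *path* $w$ is a possibly empty sequence of consecutive transitions, and its *effect* $\delta(w)$ is the sum of their vectors. Started at a *configuration* in $Q\times\mathbb Z^d$, a path gives a *run*.

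Let $O$ be a finite set of configurations. A run *avoids* $O$ if none of its configurations, except possibly the first and the last, lies in $O$. For $o,o'\in O$, write $o\leadsto o'$ if some nonempty run from $o$ to $o'$ avoids $O$.

Fix a linear order on $T$, and order paths first by length and then lexicographically. Replacing a factor by a smaller one makes a path smaller. A path is *canonical* if it is the least one with its source, target and effect. Put
$$H=d!\,(nM)^d,\quad N=n(2nM+1)^d,\quad B=(N+1)\,n\,(H+n+1),\quad D=(B+1)M.$$

A *scheme* is a single transition or an expression $u_0\alpha_1^*u_1\cdots\alpha_\ell^*u_\ell$ such that:

- $u_0\alpha_1u_1\cdots\alpha_\ell u_\ell$ is a path;
- the $u_i$ are canonical paths of length at most $B$;
- the $\alpha_i$ are canonical cycles of length at most $n$ with linearly independent effects, so $\ell\le d$.

An *instance* replaces each star by an exponent in $\mathbb N$. Schemes do not depend on $O$. A *hub* is a configuration whose vector is within distance $D$ of a vector occurring in $O$.

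**Lemma 2 (Normal form).** If $o\leadsto o'$, then this is witnessed by a concatenation of scheme instances, each of which starts and ends at a hub.

*Proof.* Take the witnessing run whose path is least. Call a configuration *far* if its vector has distance more than $BM$ from all vectors occurring in $O$.

Cut the run into maximal stretches of far configurations and the remaining single transitions. Every cut point either is not far or is adjacent to a configuration that is not far, so it is a hub. It remains to show that the path $w$ of a stretch is a scheme instance. We use the following principle.

> (∗) Let $w'$ have the same source, target and effect as $w$. Suppose that the effect of every prefix of $w'$ is within distance $BM$ of the effect of some prefix of $w$. Then $w\le w'$.

Indeed, substituting $w'$ for $w$ gives another nonempty run from $o$ to $o'$ that avoids $O$.

*Step 1: every factor of $w$ of length at most $B$ is canonical.* Otherwise, replacing it by the canonical path, which also has length at most $B$, contradicts (∗).

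*Step 2: $w$ has few blocks.* A path of length at least $n$ has a prefix $c\beta$ of length at most $n$ in which $\beta$ is a nonempty cycle. Remove the prefix $c\beta^k$ with $k$ maximal, and repeat. This yields
$$w=c_1\beta_1^{k_1}\cdots c_m\beta_m^{k_m}c_{m+1},$$
where all $c_i$ and $\beta_i$ have length at most $n$, all $k_i\geq1$, and the suffix following the block $\beta_i^{k_i}$ does not begin with $\beta_i$.

Suppose that $\beta_i=\beta_j=\beta$ with $i<j$. Write $w=\xi\,\beta\eta\beta\,\xi'$, displaying the last copy in block $i$ and the first copy in block $j$. Both $\xi\,\eta\beta\beta\,\xi'$ and $\xi\,\beta\beta\eta\,\xi'$ are paths, and they displace prefix effects by at most $nM$.

By (∗), $\beta\eta\le\eta\beta\le\beta\eta$. Hence $\eta\beta=\beta\eta$, and the suffix after block $i$ begins with $\beta$, a contradiction.

So the $\beta_i$ are distinct. By Step 1, each is determined by its source and effect. Thus $m\le N$.

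*Step 3: long blocks are independent.* Call block $i$ *long* if $k_i\ge H+n$. Suppose that the effects of the cycles of the long blocks are linearly dependent. Cramer's rule, applied to a minimal dependent subfamily, gives integers $\lambda_i$, not all zero, with
$$\sum_i\lambda_i\delta(\beta_i)=0,\qquad|\lambda_i|\le H.$$
At most $d+1$ of them are nonzero, and these belong to long blocks.

Let $w^\pm$ be obtained by replacing every $k_i$ by $k_i\pm\lambda_i$. Prefix effects are displaced by at most $(d+1)HnM\le BM$, so $w\le w^+$ and $w\le w^-$. Since $|w^+|+|w^-|=2|w|$, the three paths have the same length. In particular, at least two of the $\lambda_i$ are nonzero.

Consider the first modified block $\beta^k$. By symmetry, assume that its coefficient $\lambda$ is positive, and write
$$w=\xi\beta^k\eta,\qquad w^\pm=\xi\beta^{k\pm\lambda}\eta^\pm.$$
The next modified block keeps at least $n$ copies of its cycle. Therefore $\eta,\eta^+,\eta^-$ have a common prefix $\eta_0$ of length $|\beta|$, and $\eta_0\ne\beta$ by maximality of $k$. Now $w\le w^+$ gives $\eta_0<\beta$, while $w\le w^-$ gives $\beta<\eta_0$. This is a contradiction.

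Finally, the parts of $w$ outside the long blocks have total length at most $(N+1)n+Nn(H+n)\le B$. Each of them is canonical by Step 1, so $w$ is a scheme instance. ∎

Next we show that $\leadsto$ depends only on coarse information about *pairs* of obstacles. A *simple set* is a set
$$e+\mathbb Nv_1+\dots+\mathbb Nv_\ell\subseteq\mathbb Z^d,$$
where $\ell\ge0$, $\|e\|\le(d+4)D$, and the $v_i$ are linearly independent integer vectors of norm at most $nM$. The *type* of a tuple $(z_1,\dots,z_m)$ of vectors is the set of triples $(i,j,S)$ such that $S$ is simple and $z_j-z_i\in S$.

**Lemma 3.** Suppose that $d$ is polynomial and $n,M,m$ are exponential. Let each element of $O$ be specified by a control state and an index $i$, standing for the vector $z_i$.

1. The relation $\leadsto$ can be computed in exponential time from this specification and the type of $(z_1,\dots,z_m)$, without knowing the vectors.
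2. Some tuple with exponentially many bits has the same type. The type of such a tuple is computable in exponential time.

*Proof.* There are at most $n^2(2BM+1)^d$ canonical paths of length at most $B$, and dynamic programming on the length finds them. A scheme consists of at most $2d+1$ of them. Hence all schemes, simple sets and hubs can be listed in exponential time. We name a hub $(q,z_i+e)$ by the triple $(q,i,e)$. The type tells which names denote the same hub.

(1) A *split* of a scheme is a pair of expressions obtained in one of two ways. Cutting some $u_i=u'u''$ gives $(\cdots u',\ u''\cdots)$. Cutting some $\alpha_i=\alpha'\alpha''$ gives $(\cdots\alpha_i^*\alpha',\ \alpha''\alpha_i^*\cdots)$.

Let $\tau$ be a scheme or one half of a split, and let $e_\tau$ be the total effect of its unstarred parts, so that $\|e_\tau\|\le(d+2)BM$. Let $h=(q,z_i+e)$ and $h'=(q',z_j+e')$ be hubs, with $q$ and $q'$ the source and target of $\tau$. An instance of $\tau$ leads from $h$ to $h'$ if and only if
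$$z_j-z_i\in(e-e'+e_\tau)+\sum_{\alpha\text{ starred in }\tau}\mathbb N\,\delta(\alpha).$$
The right-hand side is a simple set, so the type decides this. By linear independence the instance is unique. It is empty exactly when the unstarred parts are empty and $h=h'$.

Suppose that an instance of a scheme $\sigma$ leads from $h$ to $h'$. We claim that it has $o\in O$ as an inner configuration if and only if, for some split $(\sigma',\sigma'')$, a nonempty instance of $\sigma'$ leads from $h$ to $o$ and a nonempty instance of $\sigma''$ leads from $o$ to $h'$. For one direction, cut the instance at $o$. For the other, the two halves concatenate to an instance of $\sigma$ from $h$ to $h'$, which is the given one by uniqueness.

We can therefore compute the graph on hubs whose edges are the nonempty scheme instances that avoid $O$. By Lemma 2, $o\leadsto o'$ holds exactly when this graph has a nonempty path from $o$ to $o'$ with no inner vertex in $O$.

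(2) Let $S=e+\mathbb Nv_1+\dots+\mathbb Nv_\ell$ be simple. Complete the $v_i$ by unit vectors to the columns of an invertible matrix $W$, and let $\Delta=|\det W|\le H$. Then $y\in S$ if and only if the first $\ell$ entries of the integer vector $\Delta W^{-1}(y-e)$ are nonnegative multiples of $\Delta$ and the others are zero. This criterion computes types within the stated time.

It also shows that the type is determined by the signs of exponentially many affine forms with exponentially bounded coefficients, together with the residues of all coordinates modulo $H!$. The number $H!$ has exponentially many bits. Prescribing these signs and residues therefore gives a solvable integer linear system of exponential bit size. Proposition 3 supplies the required tuple. ∎

**Theorem 3.** $\mathrm{CSEP}_\forall(C)$ is **NEXP-complete** for goal-tested problems, with $d$, $\psi$ and the binary budget $K$ part of the input.

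*Proof.* Hardness is Theorem 1. For membership, shift the thresholds so that the initial vector is 0.

Choose $\theta\ge1$ larger than the absolute value of every threshold. For $e\in\{-\theta,\dots,\theta\}^d$, let $Z_e$ be the set of vectors that become $e$ when each coordinate is truncated to $[-\theta,\theta]$. For each assignment $b$, the truth value of $G$ is constant on $Z_e$. The set $Z_e$ has base $e$ and, as periods, the signed unit vectors for the coordinates where $e_i=\pm\theta$.

Take disjoint NFAs $\mathcal N_+$ for $\psi$ and $\mathcal N_-$ for $\neg\psi$. Build a $\mathbb Z$-VASS on their nodes, with a transition of effect $\delta_a$ from $(b,q)$ to $(b',q')$ whenever $b\models\mathrm{pre}_a$ and $a$ leads from the first node to the second. For each sign $\varepsilon$, add a control state $\mathit{end}_\varepsilon$ and control states $(\varepsilon,e)$, with these transitions:

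- one of effect 0 to $(\varepsilon,e)$ from each accepting node $(b,q)$ of $\mathcal N_\varepsilon$ with $(b,e)\models G$;
- loops at $(\varepsilon,e)$ that subtract the periods of $Z_e$;
- one of effect $-e$ from $(\varepsilon,e)$ to $\mathit{end}_\varepsilon$.

These transitions lead from $((b,q),z)$ to $(\mathit{end}_\varepsilon,0)$ exactly when $(b,q)$ is accepting in $\mathcal N_\varepsilon$ and $(b,z)\models G$. Both $n$ and $M\ge\theta$ are exponential, and every $Z_e$ is a simple set.

Let $E$ be a set of at most $K$ edits, and let $U$ be the set of states they mention. Let $O$ consist of $(\mathit{end}_\pm,0)$ and all configurations $((b,q),z)$ such that $(b,z)$ is $I$, lies in $U$, or equals $a(s)$ for some $s\in U$ and $a\in A$. List the vectors occurring in $O$ as $z_1=0,z_2,\dots,z_m$.

Define a graph $\Gamma_E$ on $O$. Its edges are given by $\leadsto$, except for the edges leaving a configuration over a state $s\in U$. Those are the single steps that $P_E$ permits at $s$, together with an edge to $(\mathit{end}_\varepsilon,0)$ if the node is accepting in $\mathcal N_\varepsilon$ and $s$ is a goal state of $P_E$.

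The problems $P$ and $P_E$ agree outside $U$. Cutting runs at their visits to $O$ shows that $P_E$ has a plan accepted by $\mathcal N_\varepsilon$ if and only if $\Gamma_E$ has a path from the initial configuration of $\mathcal N_\varepsilon$ to $(\mathit{end}_\varepsilon,0)$. So $E$ is a repair exactly when such a path exists for $+$ and not for $-$.

The type of $(z_1,\dots,z_m)$ determines which vectors are equal, which differ by an increment, and which set $Z_e$ contains each of them. By Lemma 3(1) it also determines $\leadsto$. Hence moving the edits to another tuple of the same type, with first vector 0, leaves $\Gamma_E$ unchanged.

Types are invariant under translation. By Lemma 3(2), if a repair with at most $K$ edits exists, then one exists with exponentially many bits. The algorithm guesses it, computes $\Gamma_E$ in exponential time, and checks the two reachability conditions. ∎

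## 6 The Hardness of Finding Any Counterfactual

We now remove the budget.

**Theorem 4.** Fix a finite set $V\subseteq\mathbb Z^d$ containing 0. For write-only problems over $V$, $\mathrm{EXIST}$ is

1. **NEXP-complete** if $V$ has rank 0;
2. **EXPSPACE-complete** if $V$ has rank 1;
3. **undecidable**, and complete for the recursively enumerable sets, if $V$ has rank at least 2.

All lower bounds hold for one fixed formula $\psi_0$.

The proof starts from a characterisation. A *witness* for $P$ and $\psi$ is a sequence of actions, *ignoring preconditions*, that satisfies $\psi$, induces pairwise distinct states, and meets $G$ at its last state and nowhere else.

**Lemma 4.** A counter problem has a repair made of $C_{act}$-edits if and only if it has a witness.

*Proof.* If $E$ is such a repair, a shortest plan of $P_E$ is a witness. Conversely, at each state of a witness enable only the action taken there, and at the last state disable all actions. These finitely many edits leave the witness as the only plan. ∎

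Since witnesses ignore preconditions, a reduction has to enforce them by other means. The next lemma does so through the goal. It also lets two different states count as a repetition. Given a distinguished fluent $r$, call a plan *strict* if its states remain pairwise distinct after $r$ is made false in all of them.

**Lemma 5.** There is a fixed formula $\psi_0$ with the following property. Let $P$ be a write-only problem over $V$ with distinct fluents $r,g$ and goal $g$. One can build in polynomial time a write-only problem $\hat P$ over $V$ that has a witness for $\psi_0$ if and only if $P$ has a strict plan.

*Proof.* Add phase fluents $t_0,\dots,t_3$ and a marker $f_a$ for each action $a$. Of these, only $t_0$ holds initially. To *enter phase $i$* is to make $t_i$ true and the other phase fluents false. The actions of $\hat P$ are as follows.

| Action | Effects | Phase entered |
|---|---|---|
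| $\mathit{hide}$ | $r:=\bot$ | 1 |
| $\mathit{restore}_v$, for $v\in\{\top,\bot\}$ | $r:=v$ | 2 |
| $\mathit{select}_a$ | $f_a:=\top$ | 3 |
| $\mathit{apply}_a$ | the effects and increment of $a$, and $f_a:=\bot$ | 0 |

The goal is
$$\hat G=(t_1\land g)\lor\bigvee_a\bigl(f_a\land(t_0\lor\neg\mathrm{pre}_a)\bigr),$$
and every action has precondition $\neg\hat G$. With indices modulo 4, the formula is
$$\psi_0=\bigwedge_{i=0}^3\Box(t_i\to\neg{\bigcirc}\neg t_{i+1})\ \land\ \Box\bigl((t_0\land{\bigcirc}{\bigcirc}\top)\to(r\leftrightarrow{\bigcirc}{\bigcirc}r)\bigr)\ \land\ \Diamond(t_1\land g).$$

Consider a witness. By the first conjunct, its actions cycle through the four rows of the table. By the second, each $\mathit{restore}$ recovers the hidden value of $r$. The state required by the third conjunct satisfies $\hat G$, so it is the last state, and no earlier state satisfies $\hat G$.

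Consequently, no marker is set in phase 0. Each $\mathit{select}_a$ is therefore followed by $\mathit{apply}_a$, and it is taken only where $\mathrm{pre}_a$ holds. The states in phase 0 thus form a plan of $P$. The states in phase 1 are their copies with $r$ false, and they are pairwise distinct. So the plan is strict.

Conversely, cut a strict plan at its first goal state, expand each step into four as above, and append $\mathit{hide}$. The result satisfies $\psi_0$ and meets $\hat G$ only at its end. States in different phases differ, and states in the same phase differ by strictness. ∎

*Proof of Theorem 4, lower bounds.* By Lemmas 4 and 5, it suffices to prove the lower bounds for the existence of a strict plan.

*Computations.* Fix a nondeterministic one-tape Turing machine whose initial state is not accepting. Write its configurations as words $\vdash u\dashv$, where the end markers do not occur in $u$ and the scanned letter carries the machine state. A computation of *width* $L$ and *height* $h$ is a sequence $\kappa_0,\dots,\kappa_h$ of successive configurations of length $L$, with $\kappa_0$ initial and padded by blanks.

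Given an input, the standard local description of a machine step yields three NFAs in polynomial time:

- $\mathcal A_0$ accepts the padded initial configurations;
- $\mathcal A_\to$ reads pairs of letters and accepts the pairs $(\kappa,\kappa')$ of successive configurations of equal length;
- $\mathcal A_\leftarrow$ accepts the mirror images of these pairs.

We let the final states of the last two automata record whether $\kappa'$ is accepting.

*A program on the grid.* We turn the automata into one graph whose edges carry instructions. An instruction moves a position $(x,y)$, or writes or reads a letter at that position. For now, reading and writing are only labels. Each sequence below is laid out along its own chain of edges.

| Connection | Instructions |
|---|---|
| $\gamma$-transition of $\mathcal A_0$ | write $\gamma$; $x{+}1$ |
| $(\gamma,\gamma')$-transition of $\mathcal A_\leftarrow$ | read $\gamma$; $y{+}1$; write $\gamma'$; $y{-}1$; $x{-}1$ |
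| $(\gamma,\gamma')$-transition of $\mathcal A_\to$ | read $\gamma$; $y{+}1$; write $\gamma'$; $y{-}1$; $x{+}1$ |
| final state of $\mathcal A_0$ to initial state of $\mathcal A_\leftarrow$ | $x{-}1$ |
| final state of $\mathcal A_\leftarrow$ to initial state of $\mathcal A_\to$ | $x{+}1$; $y{+}1$ |
| final state of $\mathcal A_\to$ to initial state of $\mathcal A_\leftarrow$ | $x{-}1$; $y{+}1$ |
| final state recording acceptance to a new vertex $g$ | do nothing |

An *execution* is a path from the initial state of $\mathcal A_0$ to $g$, started at position $(1,0)$. It consists of *sweeps* $0,1,\dots$, each an accepting run of one automaton. It is *consistent* if it never writes one letter and reads another at the same position.

A consistent execution describes an accepting computation. Sweep 0 writes an initial configuration $\kappa_0$ in row 0, columns $1,\dots,L$. Suppose that sweep $j-1$ wrote $\kappa_{j-1}$ in row $j-1$ and the same columns. Sweep $j$ starts on the cell written last and moves back along that row. The configuration it reads agrees with $\kappa_{j-1}$ on their common columns. Both have a marker at their far end and none inside, so they coincide. Sweep $j$ therefore writes a successor $\kappa_j$ in row $j$, columns $1,\dots,L$.

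Conversely, an accepting computation of width $L$ and height $h$ gives a consistent execution, which we call *faithful*. It stays within $0\le x\le L+1$ and $0\le y\le h$. It writes each position at most once and reads each at most once. It never visits a vertex twice at the same position, because the vertex and $y$ determine the sweep, and $x$ then determines the step.

*Enforcing consistency.* For every write edge $\omega$ and read edge $\omega'$ with different letters, create a vertex $\langle\omega,\omega'\rangle$. Replace each write edge $\omega$ by a chain through all vertices $\langle\omega,\cdot\rangle$. Replace each read edge $\omega'$ by a chain through all vertices $\langle\cdot,\omega'\rangle$.

The problem $P$ has one fluent for each vertex, actions that follow the edges, and goal $g$. The fluent $r$ is true exactly while the plan is inside a write chain. Preconditions check the vertex and $r$, so a plan must leave $\langle\omega,\omega'\rangle$ along the chain by which it arrived. Plans thus correspond to executions.

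An inconsistent execution visits some $\langle\omega,\omega'\rangle$ twice at the same position, so its plan is not strict. A faithful execution visits no vertex, old or new, twice at the same position, so its plan is strict.

*Storing the position.* It remains to store $(x,y)$ so that, at each vertex, the position and the stored data determine each other.

- If the rank is at least 2, choose linearly independent reversible vectors $v_1,v_2$, and keep $xv_1+yv_2$ in the counters. To subtract $v_i$, use a chain of fresh vertices whose increments lie in $V$ and sum to $-v_i$.
- If the rank is 1, keep $yv_1$ in the counters in the same way, for a reversible $v_1\ne0$. Keep $x$ in $k$ Boolean fluents.
- If the rank is 0, keep each coordinate in $k$ Boolean fluents.

A move of a $k$-bit coordinate is implemented by $k$ alternative actions, one for each carry length. None of them is applicable on overflow or underflow.

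In the first case, $P$ has a strict plan if and only if the machine accepts. In the second, the accepting computation must satisfy $L+1<2^k$. In the third, it must also satisfy $h<2^k$. Choose a machine for a language that is complete for the recursively enumerable sets, for EXPSPACE or for NEXP, respectively, and let $k$ be a sufficiently large polynomial. This gives the three lower bounds. ∎

*Proof of Theorem 4, upper bounds.* Witnesses can be enumerated, so by Lemma 4 the problem is always recursively enumerable.

For the other bounds, take the nodes of an NFA for $\psi$. Draw an edge of effect $\delta_a$ from $(b,q)$ to $(b',q')$ whenever $b\not\models G$ and $a$ leads from the first node to the second. Call a node $(b,q)$ *final* if it is accepting and $b\models G$. Call a path *self-avoiding* if it repeats no pair of an assignment and a counter vector. This property does not depend on the starting vector. Witnesses correspond to self-avoiding paths from the initial node to a final node.

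Removing the steps with irreversible increments cuts a path into *pieces*, which may be empty. A repetition encloses a subpath of effect 0, and every increment on such a subpath is reversible. Hence a path is self-avoiding if and only if all its pieces are.

*Rank 0.* The vector is constant along a piece, so a self-avoiding piece has fewer than $2^{|F|}$ steps. If two pieces start at the same node, delete everything between their starting points. The remaining pieces are unchanged. So if there is a witness, there is one of exponential length, which can be guessed and checked.

*Rank 1.* Write $\nu\Rightarrow\nu'$ if a self-avoiding path with only reversible increments leads from node $\nu$ to node $\nu'$. It suffices to decide this relation in exponential space. We then search the exponentially many nodes for a path that alternates between $\Rightarrow$ and irreversible edges.

The reversible vectors generate a group $\mathbb Zu$. We may therefore regard them as integers, of absolute value at most some constant $\mu$. We claim that $\nu\Rightarrow\nu'$ holds if and only if there are:

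- a finite set $X$ of triples $(b,q,i)$, with $i\in\mathbb Z$, whose pairs $(b,i)$ are distinct;
- a source and a sink in $X$, possibly equal, with nodes $\nu$ and $\nu'$;
- an injective map from $X\setminus\{\text{sink}\}$ to $X\setminus\{\text{source}\}$ that follows reversible edges and adds their effects to $i$.

A self-avoiding path provides these data. Conversely, iterate the map from the source. No element repeats, because the map is injective and the source has no preimage. Since $X$ is finite, the iteration reaches the sink and traces a self-avoiding path.

The elements of $X$ with a given $i$, together with their outgoing edges, form a *column* with a description of exponential size. All conditions can be checked on windows of $2\mu+1$ consecutive columns, except for the presence of exactly one source and one sink, which takes two flags. A nondeterministic machine guesses the columns from left to right, pads both ends with empty columns, and keeps only the current window. It uses exponential space, and Savitch's theorem gives membership in EXPSPACE. ∎

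**Corollary 1.** Consider write-only problems with two counters and increments in $\{(0,0),(\pm1,0),(0,\pm1)\}$, and the formula $\psi_0$. No algorithm decides whether a universal counterfactual scenario under $C_{act}$ exists. No computable function of the input size bounds its cost when it does.

*Proof.* This set of increments has rank 2, so the first claim follows from Theorem 4. Given a computable bound, Theorem 3 with that bound as the budget would decide existence. ∎

The same instances give the last two undecidable entries for $\mathrm{EXIST}$ in Table 1. They are already goal-tested. Taking $v_1=(1,0)$ and $v_2=(0,1)$ and adding nonnegativity tests makes them resource problems, without changing their witnesses.

## 7 Discussion

Decidability of planning does not imply computability of universal counterfactual scenarios, and it fails for two separate reasons. With resources, placing one edit requires comparing two reachability sets. With write-only counters, every individual budget is decidable, but an unbounded number of edits can use the counters as memory. In the second case, trying $K=0,1,2,\dots$ finds the scenario whenever there is one. From rank 2 onwards, no algorithm can tell when to give up.

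Existential scenarios, which require only one plan satisfying $\psi$, remain computable for goal-tested problems under precondition edits. One exists exactly when the problem with all preconditions set to $\top$ has such a plan. The algorithm of Theorem 3, without the check for $\mathcal N_-$, decides this and then finds the least cost.

Finally, suppose that only plans without repeated states are counted, as Gigante et al. assume. The proof of Lemma 4 is unaffected, so Theorem 4 holds as stated. Theorem 3 does depend on counting all plans. To see this, take $\hat P$ from the rank 2 reduction. It has a plan: $\mathit{select}_a$ either reaches $\hat G$, or does so when followed by $\mathit{apply}_{a'}$ with $a'\ne a$. Its loop-free plans satisfying $\psi_0$ are exactly its witnesses. So the empty set repairs $\hat P$ for $\neg\psi_0$ if and only if there is no witness. Under the loop-free convention, two write-only counters therefore make even the case $K=0$ undecidable.

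## 8 Future work

Theorem 4 classifies write-only problems only. Numeric goals act as obstacles for witnesses, and we have not determined where the boundary lies for goal-tested problems. Theorem 2 leaves open the case of one or two resources. It would also be useful to study edits that change a threshold, since they affect infinitely many states at once and fall outside our model.
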